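# A short proof of the sample complexity of online Gale-Shapley with relative feedback

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-armed bandits; Stable matching; Relative feedback; Pure exploration

## Abstract

In a matching market with relative feedback, each arm selects one of its proposers at random, and the players see only who was selected. The main theorem of Kong, Zhang, Huang, Zhang and Li states that their online Gale-Shapley algorithm finds the player-optimal stable matching in $O(NK\epsilon^{-2}\log(NK2^N/(\delta\epsilon^4)))$ rounds with probability at least $1-\delta$. Here $N$ and $K$ are the numbers of players and arms, and $\epsilon$ is the arms' preference gap. In this paper, we prove the theorem with one one-sided bound for each rejection of the offline algorithm. This bound gives both correctness and the running time, and it shows that the term $2^N$ can be deleted from the algorithm and its guarantee. For $N\le K$ our proof applies to the algorithm as published. For $N>K$ the published exit test can return a wrong answer, and we prove the same guarantee after correcting it. The method also recovers their theorem on unknown preferences of players.

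## 1. Introduction

Two-sided markets assign students to colleges and workers to employers. When all preferences are known, the Gale-Shapley (GS) algorithm finds the stable matching that is best for the proposing side [1]. When they are uncertain, the participants must learn them from repeated interactions, which leads to a bandit problem [2,3].

Kong et al. [4] consider arms (employers) that choose randomly among the players (workers) proposing to them. Their online Gale-Shapley (OGS) algorithm repeats each GS step until every proposed arm has a clear winner. They bound its sample complexity through three lemmas. The first controls the whole vector of empirical frequencies in $\ell_1$ norm, using a union bound over $2^N$ sign vectors. The second bounds the length of a step by bracketing the root of a transcendental equation. The third shows that the declared winner is correct.

In this paper, we replace these lemmas by one observation. The offline GS run is deterministic and contains at most $NK$ rejections. For each rejection we follow a single number, the empirical lead $D_t$ of the kept player over the rejected one. If $c_t$ is the algorithm's confidence radius, Hoeffding's inequality [5] gives
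$$D_t>\epsilon-c_t\qquad\text{for all }t$$
with high probability. The rejected player is then never ahead by the decision threshold $2c_t$, and the kept player is ahead by more than $2c_t$ once $c_t\le\epsilon/3$. The complete argument is in Section 4.2. Its only outside ingredients are Hoeffding's inequality and the classical GS theorem, both of which the original proof also uses.

## 2. Related work

Bandit learning in matching markets was introduced by Das and Kamenica [2] and given regret guarantees by Liu et al. [3]. Zhang et al. [6] and Kong and Li [7] let players explore before running GS. Hosseini et al. [8] and Athanasopoulos et al. [9] study sample complexity with numerical rewards. Liu et al. [10] build on the relative feedback model with different algorithms, which aim at any stable matching.

The closest work is [4], which contains the only earlier proof of the theorem that we know. The model, both algorithms, and the plan of following the offline run step by step are due to its authors.

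Within one step, the task at each arm is to find the mode of a discrete distribution, as studied by Shah et al. [11]. Haddenhorst et al. [12] obtain bounds for this task that do not depend on the support size. Comparing the true mode with each rival separately is the one-versus-one principle used by Jain et al. [13]. They use it to design a stopping rule, and we use it to analyze the existing rule of OGS. Summing error probabilities over time [14] and inequalities such as (3) below [15, Appendix A] are standard. The observation that losing candidates need not be separated from one another also appears in Sun et al. [16]. Our contribution is to combine these familiar tools into a shorter proof.

## 3. Setting

There are $N$ players $p_1,\dots,p_N$ and $K$ arms $a_1,\dots,a_K$. Player $p_i$ has a strict ranking $\pi_i$, in which $a_{\pi_{i,k}}$ is its $k$th choice. Each player knows its own ranking until Section 5. Arm $a_j$ ranks the players by unknown, distinct, nonnegative weights $\mathrm P_{j,i}$, with larger weights preferred. Everyone prefers being matched to being unmatched.

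In each round, a player proposes to at most one arm. If a set $S$ of players proposes to $a_j$, then $a_j$ *selects* $p_i\in S$ with probability
$$\mathrm P^S_{j,i}=\frac{\mathrm P_{j,i}}{\sum_{p_{i'}\in S}\mathrm P_{j,i'}},$$
independently of the past. A lone proposer is always selected. All players observe all selections.

A matching is *stable* if no player and arm prefer each other to their assignments. The goal is to output, with probability at least $1-\delta$, the stable matching $m^*$ that every player likes best. The *sample complexity* is the number of rounds used. Logarithms are natural.

The offline GS algorithm works in steps. A player is *active* if fewer than $K$ arms have rejected it. In each step, every active player proposes to its best arm that has not rejected it. Every proposed arm *keeps* its favorite proposer and *rejects* the others. The theorem of Gale and Shapley [1, Theorems 1 and 2] states that the proposals in the first step with no rejection form $m^*$.

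## 4. Online Gale-Shapley algorithm

In this section, we recall OGS and prove its guarantee. For a parameter $B\ge 2NK/\delta$, let
$$c_t=2\sqrt{\frac{\log(Bt^2)}{t}}. \tag{1}$$
The radius in [4, Eq. (1)] is the case $B=2^{N+1}NK/\delta$.

> **Algorithm 1** Online Gale-Shapley [4], written for the whole market.
>
> In each step $\ell=1,2,\dots$, repeat the following for rounds $t=1,2,\dots$
>
> 1. Every active player proposes to its best arm that has not rejected it.
> 2. If every active player is selected, return the current matching.
> 3. Let $\hat{\mathrm P}_{j,i}(t)$ be the fraction of the $t$ rounds of this step in which $a_j$ selected $p_i$. Call $p_i$ the *winner* at $a_j$ if $\hat{\mathrm P}_{j,i}(t)-\hat{\mathrm P}_{j,i'}(t)>2c_t$ for all $i'\in[N]\setminus\{i\}$.
> 4. If every proposed arm has a winner, all its other proposers are rejected, and the next step begins.

The algorithm is decentralized. Winners are public and every other active player is rejected, so each player can tell who is still active.

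*The exit test.* In place of Line 2, the pseudocode in [4] exits when all players or all arms are matched. For $N\le K$ the two tests are identical. Indeed, an arm that has received a proposal always retains a proposer, so
$$\text{no player is ever rejected by } N \text{ arms}, \tag{2}$$
since those arms would be occupied by $N$ other players. Thus all players stay active. Moreover, if all $K\ge N$ arms are matched, then so are all players.

For $N>K$ the published test has to be changed. Take $N=2$, $K=1$ and weights $0.6$ and $0.4$. The only arm is matched in the first round, so both players exit and output $a_1$. Even awarding the arm to the selected player would be wrong with probability $0.4$, whatever $\delta$ is. Line 2 corrects this by using the usual GS termination rule.

### 4.1. Theoretical results

The following quantities refer to the offline run, so they are deterministic. Let $\mathcal N_{j,\ell}$ be the set of proposers to $a_j$ in step $\ell$, and let $R_\ell$ be the number of rejections in that step. Let $L$ be the number of steps with a rejection. An arm never rejects the same player twice, so
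$$L\le R_1+\dots+R_L\le NK.$$

**Definition 1.** If $a_j$ keeps $p_f$ and rejects $p_i$ in step $\ell$, the *margin* of this rejection is $\mathrm P^{\mathcal N_{j,\ell}}_{j,f}-\mathrm P^{\mathcal N_{j,\ell}}_{j,i}$. Let $\epsilon\in(0,1]$ be any lower bound on all the margins.

The gap in [4, Definition 1] is a minimum over a family that includes these margins, so it is a valid choice of $\epsilon$. That definition uses the proposer sets of OGS, which equal the offline sets on the success event below.

**Theorem 1** (cf. [4, Theorem 1]). *Let $\delta\in(0,1)$ and $B\ge 2NK/\delta$. Put $h=72/\epsilon^2$ and $T=\lceil h\log(Bh^2)\rceil$. With probability at least $1-\delta$, Algorithm 1 returns $m^*$ within $LT+1$ rounds. In particular, for $B=2^{N+1}NK/\delta$ its sample complexity is*
$$O\left(\frac{NK}{\epsilon^2}\log\left(\frac{NK\cdot2^N}{\delta\epsilon^4}\right)\right).$$

**Corollary 1** (Global preferences; cf. [4, Corollary 1]). *If all players share one ranking, the leading factor $NK$ can be replaced by $\min\{N,K\}$.*

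### 4.2. Proof of Theorem 1 and Corollary 1

Since $2\log x\le x$ for $x>0$, all positive $B,h,t$ with $t\ge h\log(Bh^2)$ satisfy
$$\log(Bt^2)=\log(Bh^2)+2\log(t/h)\le 2t/h. \tag{3}$$
Hence $c_T^2\le 8/h$, that is, $c_T\le\epsilon/3$.

Call step $\ell\le L$ of OGS *good* if it ends within $T$ rounds and makes exactly the rejections of offline step $\ell$.

**Lemma 1.** *Conditional on steps $1,\dots,\ell-1$ being good, step $\ell\le L$ is good with probability at least $1-R_\ell/B$.*

**Proof.** Throughout step $\ell$, the proposers to $a_j$ are the fixed set $\mathcal N_{j,\ell}$. Its selections are therefore i.i.d., and we regard them as the beginning of an infinite i.i.d. sequence. Some arm has at least two proposers, so Line 2 cannot end the algorithm in this step.

Fix a rejection of offline step $\ell$, in which $a_j$ keeps $p_f$ and rejects $p_i$. The lead $D_t=\hat{\mathrm P}_{j,f}(t)-\hat{\mathrm P}_{j,i}(t)$ is an average of $t$ independent variables in $[-1,1]$ with mean at least $\epsilon$. By Hoeffding's inequality (Lemma 2),
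$$\mathbb P(\exists t:\ D_t\le\epsilon-c_t)\le\sum_{t\ge1}e^{-tc_t^2/2}=\sum_{t\ge1}\frac1{B^2t^4}\le\frac1B .$$
So with probability at least $1-R_\ell/B$, all $R_\ell$ leads satisfy $D_t>\epsilon-c_t$ for all $t$. Assume that this holds.

Only an arm's favorite proposer can be its winner. Any other proposer would need $D_t<-2c_t$, and a non-proposer has frequency zero.

If round $T$ is reached, every favorite is a winner. It leads each rival proposer by $D_T>\epsilon-c_T\ge2c_T$. Its lead over a non-proposer is its own frequency, which is at least $D_T$ if it has a rival and is $1>2c_T$ otherwise. Thus the step ends by round $T$ with the correct rejections. $\square$

**Proof of Theorem 1 and Corollary 1.** By Lemma 1, step $\ell$ is the first step that is not good with probability at most $R_\ell/B$. These bounds sum to at most $NK/B\le\delta$. If all $L$ steps are good, the proposals in step $L+1$ form $m^*$, and Line 2 returns it in one round. The total is at most $LT+1\le NKT+1$ rounds.

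Under a common ranking, in each step $\ell\le\min\{N,K\}$ the first $\ell-1$ arms have one proposer each, and all other players propose to the $\ell$th arm. So step $N$ has no rejection if $N\le K$, and step $K+1$ has none if $N>K$. Hence $L\le\min\{N,K\}$. $\square$

### 4.3. Discussions

*The term $2^N$.* This term enters [4] through concentration in $\ell_1$ norm, and it contributes a term of order $N^2K/\epsilon^2$ to the bound. The algorithm only ever compares two frequencies, so it does not need such concentration. With $B=2NK/\delta$, Theorem 1 gives sample complexity $O(NK\epsilon^{-2}\log(NK/(\delta\epsilon)))$.

*The number of steps.* Any bound on the length $L$ of the offline run can be inserted into Theorem 1. By (2), $L\le N^2$, as already noted in [7]. We also have $L\le 2K+2K^2$. A player still active in step $2K+1$ was kept in more than $K$ of the first $2K$ steps. At most $K$ players are kept per step, so there are fewer than $2K$ such players, and they suffer fewer than $2K^2$ further rejections. With $B=2NK/\delta$, the sample complexity is therefore
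$$O\left(\frac{\min\{N,K\}^2}{\epsilon^2}\log\frac{NK}{\delta\epsilon}\right).$$

## 5. Unknown preferences of players

In this section, we apply the same argument to the second theorem of [4]. Now $\pi_i$ orders unknown, distinct means $\mu_{i,j}$ decreasingly. Whenever $a_j$ selects $p_i$, the player receives an independent 1-subgaussian reward with mean $\mu_{i,j}$. Assume $K\ge2$, since otherwise there is no ranking to learn. Write $n=\min\{N,K\}$ and $M=\max\{N,K\}$. For $2\le k\le K$, write $k^-=\min\{k-1,n\}$.

> **Algorithm 2** Uniform exploration [4].
>
> For $N$ rounds, all players without an index propose to $a_1$, and the one selected in round $k$ takes index $k$. Then, in epochs $\ell=1,2,\dots$:
>
> 1. For $2^\ell$ rounds, the players cycle through $M$ slots, offset by their indices so that they never collide. Slot $j\le K$ means proposing to $a_j$, and the other slots are idle.
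> 2. Let $t_\ell$ be the current round. From its $T_{i,j}$ exploration rewards at $a_j$, player $p_i$ forms the empirical mean $\hat\mu_{i,j}$ and the interval $\hat\mu_{i,j}\pm r_{i,j}$, where $r_{i,j}=\sqrt{2\log(2NKt_\ell^2/\delta)/T_{i,j}}$. If $T_{i,j}=0$, set $\hat\mu_{i,j}=0$ and $r_{i,j}=\infty$.
> 3. An ordering $\sigma$ of the arms *passes* for $p_i$ if the interval of $\sigma_{k^-}$ lies strictly above that of $\sigma_k$ for every $2\le k\le K$.
> 4. For $M$ further rounds, only the players with a passing ordering cycle through the slots. If all $N$ players are observed, each returns its passing ordering.

### 5.1. Sample complexity analysis

**Definition 2.** Let $\Delta\in(0,1]$ be a lower bound on $\mu_{i,\pi_{i,k}}-\mu_{i,\pi_{i,k+1}}$ for all $i$ and all $k\le\min\{N,K-1\}$.

The normalization $\Delta\le1$ is not stated in [4]. Some such cap is needed, because the bound below becomes negative for large $\Delta$.

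**Theorem 2** (cf. [4, Theorem 2]). *With probability at least $1-\delta$, all players leave Algorithm 2 together, with orderings that are correct in the first $n$ positions, within*
$$O\left(\frac{\max\{N,K\}}{\Delta^2}\log\left(\frac{NK}{\delta\Delta^4}\right)\right)$$
*rounds.*

The proof is in Appendix A. By (2), OGS reads only the first $n$ positions of each ranking. We may therefore run Algorithm 2 and then Algorithm 1, each with confidence parameter $\delta/2$. With $B=4NK/\delta$, this finds $m^*$ with probability at least $1-\delta$ in
$$O\left(\frac{\max\{N,K\}}{\Delta^2}\log\frac{NK}{\delta\Delta}+\frac{NK}{\epsilon^2}\log\frac{NK}{\delta\epsilon}\right)$$
rounds. With the original radius, the second logarithm contains an extra factor $2^N$. This is the combined guarantee of [4], whose abstract displays only the dependence of the logarithms on $\delta$.

## 6. Conclusion

In this paper, we prove the sample complexity bound for OGS by following one empirical lead per offline rejection. A lower bound on that lead both excludes a wrong decision and forces a timely correct one. The proof covers the published algorithm for $N\le K$ and its corrected form for $N>K$. We do not address whether the resulting dependence on the market size is optimal.

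## Appendix A. Proof of Theorem 2

Condition on the indices, and imagine the epochs continuing forever. The counts $T_{i,j}$ in each epoch are then deterministic. The $t_\ell$ are distinct positive integers, and epoch $\ell$ ends by round $N+2^{\ell+1}+\ell M\le4M2^\ell$.

Fix an epoch $\ell$, a player $p_i$ and a position $k\ge2$. With $j=\pi_{i,k^-}$ and $j'=\pi_{i,k}$, put
$$D=\hat\mu_{i,j}-\hat\mu_{i,j'},\qquad w=r_{i,j}+r_{i,j'}.$$
If both counts are positive, then $\mathbb ED\ge\Delta$, and $D$ has variance proxy $v=1/T_{i,j}+1/T_{i,j'}$. Also $w^2\ge2v\log(2NKt_\ell^2/\delta)$. Lemma 3 gives
$$\mathbb P(D\le\Delta-w)\le\frac{\delta}{2NKt_\ell^2},$$
and this is trivial if a count is zero. Summing over $i,k,\ell$ shows that, with probability at least $1-\delta$,
$$D>\Delta-w\qquad\text{for all }i,k,\ell. \tag{A.1}$$
Assume (A.1).

*Correctness.* Suppose that a passing ordering $\sigma$ first differs from $\pi_i$ at a position $q\le n$. Then $\sigma_q=\pi_{i,k}$ for some $k>q$. Since $q\le k^-<k$, the arm $\pi_{i,k^-}$ comes after position $q$ in $\sigma$. By transitivity, the interval of $\sigma_q$ lies above those of all later arms. Hence $D<-w$ for this $i$ and $k$, contradicting (A.1).

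*Running time.* Put $B'=32NKM^4/\delta$, $h'=128/\Delta^2$ and $s_0=h'\log(B'h'^2)$. Consider the first epoch with $s:=2^\ell/M\ge s_0$. Every count is at least $\lfloor s\rfloor\ge s/2$, and $t_\ell\le4M^2s$. By (3),
$$w^2\le\frac{16\log(B's^2)}{s}\le\frac{32}{h'}=\frac{\Delta^2}{4}.$$
Now (A.1) gives $D>w$ for all $i$ and $k$. Every true ranking passes, so the players leave together in this epoch at the latest. Since $2^\ell\le2Ms_0$ and $\log M\le s_0$, the number of rounds is at most
$$N+4Ms_0+M\log_2(2Ms_0)=O(Ms_0)=O\left(\frac M{\Delta^2}\log\frac{NK}{\delta\Delta^4}\right).\qquad\square$$

## Appendix B. Technical lemmas

**Lemma 2** (Hoeffding [5]). *If $D$ is the average of $t$ independent random variables in $[-1,1]$, then $\mathbb P(D\le\mathbb ED-x)\le e^{-tx^2/2}$ for all $x\ge0$.*

**Lemma 3** ([17, Theorem 5.3 and Lemma 5.4]). *Let $X_1,\dots,X_m$ be independent, with each $X_k-\mathbb EX_k$ being 1-subgaussian. Let $D=\sum_k b_kX_k$ have variance proxy $v=\sum_kb_k^2>0$. Then $\mathbb P(D\le\mathbb ED-x)\le e^{-x^2/(2v)}$ for all $x\ge0$.*
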